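# The Exact Price of an Imperfect Dual Model in PAC Q-Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Probably Approximately Correct (PAC) guarantee for Q-function selection has a multiplicative constant $\kappa$ and an additive error $\epsilon$. The Duality-based Residual Estimator (DRE) charges the approximation error of its dual model to $\epsilon$, where no amount of data removes it. We ask when this error can be charged to $\kappa$ instead, and at what price. Let $\sigma>0$ bound the model's error in approximating the normalized importance weight, and let $\beta$ bound the $L^2$-norm of the discounted transition operator. We show that the transfer is possible if and only if $\beta<1$, and we determine the optimal constant $\kappa^*(\beta,\sigma)$ exactly. Every larger constant is achieved with a root-$m$ additive error, even for nonparametric models. Without any dual model, a tuning-free linear-time selector attains the optimal constant itself.

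## 1 INTRODUCTION

Value-based off-policy evaluation (OPE) produces one Q-function estimate per hyperparameter configuration, and one of them must be chosen using held-out transitions. Miyaguchi (2026) formalized this task as *PAC Q-selection*, which asks for a guarantee of the form

$$|\widehat J_*-J^\pi|\le\|w^\pi\|_2\Big(\kappa\min_{q\in\widehat{\mathcal Q}}\|q-\mathcal B^\pi q\|_2+\epsilon\Big).\tag{1}$$

That paper's method, DRE, tests each candidate's Bellman residual against a *dual model* $\mathcal F$. It achieves $\kappa=1$ and $\epsilon\to0$ if $\mathcal F$ represents the normalized importance weight exactly, or all the normalized residuals exactly.

An imperfect model, however, leaves a constant term in $\epsilon$. This is not an artifact of the analysis: a wrong candidate whose residual is orthogonal to $\mathcal F$ receives the same population score as the true Q-function. A larger $\kappa$ is a milder penalty, since it costs nothing when some candidate is exact.

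We determine when the one penalty can be exchanged for the other. For $\beta<1$, the optimal constant is

$$\kappa^*(\beta,\sigma):=\max_{0\le s\le\sigma}\sqrt{s^2+\Big(\sqrt{1-s^2}+2d_\beta(s)\Big)^2},\qquad
d_\beta(s):=\begin{cases}\dfrac{\beta s}{\sqrt{1-\beta^2}}&(s\le\beta),\\[2ex]\dfrac{\beta s\sqrt{1-s^2}}{1-\beta s}&(s\ge\beta).\end{cases}\tag{2}$$

Specifically,

1. a selector that knows neither $\beta$ nor $\sigma$ attains $\kappa^*(\beta,\sigma)$ with $\epsilon\to0$, and no selector attains less;
2. for $\beta\ge1$, no finite $\kappa$ removes the additive floor, however small $\sigma>0$ is.

The main technical ingredient is a sharp bound on $\|2v-w^\pi\|_2$, where $v$ is the weight implied by an aggregated model. Its second branch, $s\ge\beta$, comes from the positivity of Markov operators and is missed by a Hilbert-space argument.

Sections 2–4 give the background and our questions, Section 5 the selectors, and Section 6 the results. Appendix A completes the proofs.

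## 2 PREVIOUS WORK

Pairwise comparison of Q-functions goes back to BVFT (Xie and Jiang, 2021; Zhang and Jiang, 2021), which aggregates states according to two candidates, and continues with LSTD-Tournament (Liu et al., 2025). Our second comparison rule borrows from both.

The closest work besides DRE is pairwise Bellman validation (PBV) by van der Laan et al. (2026). PBV uses differences of candidates as test functions and satisfies oracle inequalities for $\|q-q^\pi\|_2$ under a coercivity condition. The authors note that $\beta<1$ suffices for coercivity, and they also give an importance-weighted variant. When $\beta<1$, the error $\|q-q^\pi\|_2$ is comparable to the Bellman residual, so their work already yields *some* finite $\kappa$. To our knowledge, the optimal value, its dependence on $\sigma$, and the impossibility for $\beta\ge1$ are new (Table 1).

Table 1: Guarantees with an Imperfect Dual Model

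| Method | Shift condition | $\kappa$ | $\epsilon\to0$ | Matching lower bound |
|---|---|---|---|---|
| DRE (Miyaguchi, 2026) | None | $1$ | No | — |
| PBV (van der Laan et al., 2026) | Coercivity | Finite | Yes | — |
| This paper | $\beta<1$ | $\kappa^*(\beta,\sigma)$ | Yes | Yes |

Optimal approximation factors have been studied for linear value-function estimation (Mou et al., 2020; Amortila et al., 2023) and density estimation (Bousquet et al., 2019). Those factors compare two distances between functions, whereas Eq. (1) compares a scalar error with a product of norms. The first branch of $d_\beta$ is the classical Pythagorean bound for projected fixed points. Our elimination scheme is a one-dimensional form of that of Mahalanabis and Štefankovič (2008).

Our lower bound hides latent types in a large state space, following Foster et al. (2022) and Jia et al. (2024).

## 3 PRELIMINARIES

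### 3.1 Definitions

**Environment.** We consider a Markov decision process with rewards in $[-1,1]$, discount factor $\gamma\in(0,1)$, initial distribution $p_1$, and a target policy $\pi$ of value $J^\pi$. We write $x$ for a state-action pair. The held-out data are $m$ i.i.d. transitions $z=(x,r,s')$ with $x\sim\mu$, where $\mu$ is unknown. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, and $h_\pm:=\max\{\pm h,0\}$.

**Operators.** For a bounded function $h$, let

$$h'(z):=\mathbb E_{a'\sim\pi(s')}h(s',a'),\qquad \mathcal Ph(x):=\mathbb E[h'(z)\mid x],\qquad A:=I-\gamma\mathcal P.$$

Let $\mathscr J(h)$ be the mean of $h$ at the initial state-action pair under $p_1$ and $\pi$.

**Residuals.** The temporal-difference error of $q$ is $e_q:=q-r-\gamma q'$. Its conditional mean given $x$ is $\Delta q:=q-\mathcal B^\pi q$, and $R(q):=\|\Delta q\|$.

**Importance Weight.** Let $w=w^\pi\ge0$ be the $\mu$-density of the unnormalized discounted occupancy of $\pi$. Put $W:=\|w\|$ and $\bar w:=w/W$. Telescoping gives

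$$\mathscr J(h)=\langle w,Ah\rangle,\qquad \mathscr J(q)-J^\pi=\langle w,\Delta q\rangle.\tag{3}$$

### 3.2 Assumptions

The first two assumptions are those of Miyaguchi (2026).

**Assumption 3.1.** *The density $w$ exists and $W<\infty$.*

**Assumption 3.2.** *Every $q$ in the finite candidate set $\widehat{\mathcal Q}$ satisfies $\|q\|_\infty\le C_Q$.*

We set $B:=1+2C_Q$, which bounds $|e_q|$ on the convex hull of $\widehat{\mathcal Q}$.

**Assumption 3.3.** *$\gamma\|\mathcal Ph\|\le\beta\|h\|$ for all bounded $h$.*

Constant functions force $\beta\ge\gamma$. If the law $\mu\mathcal P$ of the next state-action pair satisfies $\mu\mathcal P\le C\mu$, Jensen's inequality gives $\beta=\gamma\sqrt C$. Stationary on-policy data have $C=1$. Stationary data from a behavior policy $\pi_{\rm b}$ allow $C=\sup\pi/\pi_{\rm b}$.

## 4 PROBLEM FORMULATION

A selector receives $(\widehat{\mathcal Q},\mathcal F,\pi,p_1,\gamma)$ and the data, and returns $\widehat q_*\in\widehat{\mathcal Q}$. It is *$(\kappa,\epsilon,\delta)$-PAC* if Eq. (1) holds for $\widehat J_*=\mathscr J(\widehat q_*)$ with probability at least $1-\delta$. Unlike Miyaguchi (2026), we let the selector use $p_1$, which the OPE pipeline already needs to compute $\widehat J_*$. Our lower bound holds under either convention.

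The dual model $\mathcal F$ is nonempty and totally bounded in $\|\cdot\|_\infty$, and $\|\mathcal F\|_\infty:=\sup_{f\in\mathcal F}\|f\|_\infty$. We measure its quality by the realizability error from the analysis of DRE,

$$\mathscr E(\mathcal F):=\inf_{f\in\mathcal F,\ c\in[0,1]}\|cf-\bar w\|\in[0,1].$$

The condition $\mathscr E(\mathcal F)\le1$ always holds, and corresponds to having no model.

**Definition 4.1** (attainable constant)**.** *A finite $\kappa\ge1$ is attainable at $(\gamma,\beta,\sigma)$ if, for all $\widehat{\mathcal Q},\mathcal F,\pi,p_1$ and $\delta\in(0,1/2)$, there are selectors and numbers $\epsilon_m\to0$ such that the $m$-th selector is $(\kappa,\epsilon_m,\delta)$-PAC in every environment satisfying Assumptions 3.1–3.3 and $\mathscr E(\mathcal F)\le\sigma$.*

**Question 4.1.** *Which constants are attainable?*

**Question 4.2.** *Does a nearly optimal constant require a slow rate, or knowledge of $\beta$ and $\sigma$?*

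## 5 METHOD

Our selectors operate on a list of *entries*. An entry is a candidate $q$, possibly paired with a dual function, and its *value* is $\mathscr J(q)$.

**Algorithm 1** Two-Ended Elimination (TEE)

```
sort the entries by value, breaking ties in a fixed way
while more than one entry remains do
    run a duel between the first and the last entry
    delete the loser
return the candidate of the surviving entry
```

All duels reuse the same data. In a duel, $q_{\rm lo}$ and $q_{\rm hi}$ denote the candidates of the earlier and the later entry, and

$$g:=\tfrac12(q_{\rm hi}-q_{\rm lo}),\qquad q_{\rm mid}:=\tfrac12(q_{\rm hi}+q_{\rm lo}).$$

Note that $\mathscr J(g)\ge0$.

### 5.1 Implementation without a Dual Model

The entries are the candidates. In the *rectified duel*, with $\widehat{\mathbb E}$ denoting the sample mean,

$$q_{\rm hi}\text{ wins}\iff\widehat{\mathbb E}[g_+\,e_{q_{\rm mid}}]\le0.\tag{4}$$

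Thus the higher candidate wins if the midpoint looks too low on the region where $q_{\rm hi}>q_{\rm lo}$. After sorting, the selector computes only $|\widehat{\mathcal Q}|-1$ sample means.

### 5.2 Implementation with a Dual Model

Fix a resolution $\eta$ with $1/\eta\in\mathbb N$, and a finite $\eta$-net $\mathcal F_\eta\subset\mathcal F$ in $\|\cdot\|_\infty$. The entries are the pairs in $\widehat{\mathcal Q}\times\mathcal F_\eta$. Taking $m$ even, split the data into halves with means $\widehat{\mathbb E}_j$ and empirical norms $\|\cdot\|_{(j)}$, $j=1,2$. Put

$$K:=54\eta^{-2},\qquad L:=\ln\frac{4K^2|\widehat{\mathcal Q}||\mathcal F_\eta|}{\delta},\qquad\tau:=2\eta^{-5}\sqrt{L/m}.$$

The *cell duel* between $(q_{\rm lo},f_{\rm lo})$ and $(q_{\rm hi},f_{\rm hi})$ has two steps.

**First Step: Building Cells.** Normalize the three functions and take their envelope:

$$\bar g:=\frac g{\max\{\tau B,\|g\|_{(1)}\}},\qquad\bar f:=\frac f{\max\{1,\|f\|_{(1)}\}},\qquad\ell:=\max\{|\bar g|,|\bar f_{\rm lo}|,|\bar f_{\rm hi}|\}.$$

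Partition $\{\ell>0\}$ according to the integer vector $\lfloor(\bar g,\bar f_{\rm lo},\bar f_{\rm hi})/(\eta\ell)\rfloor$. One coordinate always equals $\pm1/\eta$, so there are at most $K$ cells. Give cell $c$ the feature $\phi_c:=\ell\mathbf 1_c$, and keep it if $\|\phi_c\|_{(2)}\ge\eta^2$. Let $V$ be the span of the kept features.

**Second Step: Refitting.** Solve for $\theta\in\mathbb R$, and then for $\widehat k\in V$, in the linear equations

$$\widehat{\mathbb E}_2[\bar g\,e_{q_{\rm mid}+\theta\bar g}]=0,\qquad\widehat{\mathbb E}_2[u\,e_{q_{\rm mid}+\theta\bar g+\widehat k}]=0\quad(u\in V).\tag{5}$$

The entry whose value is nearer to $\widetilde J:=\mathscr J(q_{\rm mid}+\theta\bar g+\widehat k)$ wins. Ties and singular systems are resolved in any fixed way.

## 6 RESULTS

**Theorem 6.1** (no dual model)**.** *Under Assumptions 3.1–3.3 with $\beta<1$, TEE with rectified duels is $(\kappa,\epsilon,\delta)$-PAC with*

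$$\kappa=\kappa^*(\beta,1),\qquad\epsilon=4\kappa B\sqrt{\frac{2\ln(2|\widehat{\mathcal Q}|/\delta)}m}.$$

**Theorem 6.2** (imperfect dual model)**.** *For each $\beta<1$ there is a constant $c_\beta$, depending only on $\beta$, such that the following holds. Under Assumptions 3.1–3.3, if $\mathscr E(\mathcal F)\le\sigma\le1$ and $\eta\le1/c_\beta$, then TEE with cell duels is $(\kappa,\epsilon,\delta)$-PAC with*

$$\kappa=\kappa^*(\beta,\sigma)+c_\beta\eta,\qquad\epsilon=c_\beta B\max\{1,\|\mathcal F\|_\infty\}\,\tau.$$

**Theorem 6.3** (lower bound)**.** *Let $\gamma\in(0,1)$, $\beta\ge\gamma$ and $\sigma\in(0,1]$. Suppose that $1\le\kappa<\kappa^*(\beta,\sigma)$, where $\kappa^*:=\infty$ for $\beta\ge1$. There are $\epsilon_0>0$, a state space with a single action, an initial distribution, two candidates with $C_Q=1$, and a singleton model $\mathcal F$ with the following property. For every $m$, every $\delta<1/2$ and every randomized selector, some environment with*

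$$W<\infty,\qquad\mu\mathcal P\le(\beta/\gamma)^2\mu,\qquad\mathscr E(\mathcal F)\le\sigma$$

*makes the selector fail to be $(\kappa,\epsilon_0,\delta)$-PAC.*

For $\beta=\gamma$, the hard environments have stationary on-policy data.

### 6.1 Answers to Research Questions

**Question 4.1 (repeated).** *Which constants are attainable?*

**Corollary 6.1.** *Let $\gamma\in(0,1)$, $\beta\ge\gamma$ and $\sigma\in(0,1]$. Then $\kappa$ is attainable if and only if $\beta<1$ and $\kappa\ge\kappa^*(\beta,\sigma)$.*

*Proof.* Necessity is Theorem 6.3. For sufficiency, use $R(q)\le B$ to move the term $c_\beta\eta$ of Theorem 6.2 into $\epsilon$. Then let $\eta\to0$ slowly enough that $\tau\to0$. □

The formula has several consequences.

- *Good models help linearly.* As $\sigma\to0$, we have $\kappa^*=1+2\beta\sigma/\sqrt{1-\beta^2}+O(\sigma^2)$. So $\kappa=1$ is unattainable with any imperfect model, even on-policy.
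- *Poor models do not help.* With no model,
$$\kappa^*(\beta,1)^2=1+\max_{\beta\le s\le1}\frac{4\beta s(1-s^2)}{(1-\beta s)^2}.$$
The maximizer is below $1$, and $\kappa^*$ is constant in $\sigma$ beyond it. For example, $\kappa^*(0.9,0.1)\approx1.41$ and $\kappa^*(0.9,1)\approx4.27$.
- *Exact realizability is singular when $\beta\ge1$.* DRE has $\kappa=1$ at $\sigma=0$, while no constant is attainable at any $\sigma>0$.

**Question 4.2 (repeated).** *Does a nearly optimal constant require a slow rate, or knowledge of $\beta$ and $\sigma$?*

It requires neither. The selectors do not take $\beta$ or $\sigma$ as inputs. For fixed $\eta$, Theorem 6.2 gives $\epsilon=O(m^{-1/2})$ for every totally bounded model, because only its entropy at scale $\eta$ matters. The bound for DRE involves the entropy at scale $m^{-1/2}$, which grows polynomially for Hölder classes. Moreover, taking $\mathcal F$ to be a finite union of models yields the constant of the best one.

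### 6.2 Proof Sketch of Theorems 6.1–6.3

Since values lie on a line, many candidates cost no more in $\kappa$ than two.

**Lemma 6.1.** *Suppose that an entry, and every entry that would beat it in a duel, have values in an interval $I$. Then the survivor of TEE has its value in $I$.*

*Proof.* This is clear if the entry survives. Otherwise, when it is deleted, it and its opponent are the two ends of the list, and all remaining values lie between theirs. □

We apply this to the candidate $q_*$ with the smallest residual. Each duel implicitly estimates $J^\pi$ by $\mathscr J(q_*)-\langle v,\Delta q_*\rangle$ for some weight $v$. An opponent that is closer to this estimate has error between $\langle w,\Delta q_*\rangle$ and $\langle w-2v,\Delta q_*\rangle$. The next lemma controls the latter (see Section A.1 for the proof).

**Lemma 6.2** (reflection bound)**.** *Let $\beta<1$, and let $V$ be spanned by finitely many bounded nonnegative functions with disjoint supports and positive norms. There is a unique $v\in V$ with $\langle v,Ak\rangle=\mathscr J(k)$ for all $k\in V$. It satisfies $v\ge0$ and*

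$$\max\{\|v\|,\|2v-w\|\}\le W\,\kappa^*\big(\beta,\operatorname{dist}(\bar w,V)\big).$$

For the lower bound, we build a chain on which this inequality is asymptotically tight, and then hide the part of $w$ that lies outside $V$.

## 7 CONCLUSION

We have characterized when the realizability error of a dual model can be moved from $\epsilon$ to $\kappa$, together with the exact cost. The cell duel is a statistical construction: it enumerates a net of $\mathcal F$, and we have not optimized the factor $\eta^{-5}$. An efficient version remains open, as do the optimal constants when $\mu$ is known or $p_1$ is withheld.

## References

Amortila, P., Jiang, N., and Szepesvári, C. (2023). The optimal approximation factors in misspecified off-policy value function estimation. In *ICML*.

Bousquet, O., Kane, D., and Moran, S. (2019). The optimal approximation factor in density estimation. In *COLT*.

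Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. In *COLT*.

Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. In *COLT*.

Liu, P., Zhao, L., Agarwal, S., Liu, J., Huang, A., Amortila, P., and Jiang, N. (2025). Model selection for off-policy evaluation: New algorithms and experimental protocol. In *NeurIPS*.

Mahalanabis, S. and Štefankovič, D. (2008). Density estimation in linear time. In *COLT*.

Miyaguchi, K. (2026). Duality-based residual estimation for fully offline value-based reinforcement learning. In *AISTATS*, PMLR 300:1576–1584.

Mou, W., Pananjady, A., and Wainwright, M. J. (2020). Optimal oracle inequalities for solving projected fixed-point equations. *arXiv:2012.05299*.

van der Laan, L., Syrgkanis, V., and Kallus, N. (2026). Model selection for off-policy evaluation via Bellman tournaments. *arXiv:2610.35748*.

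Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. In *ICML*.

Zhang, S. and Jiang, N. (2021). Towards hyperparameter-free policy selection for offline reinforcement learning. In *NeurIPS*.

## A PROOFS FOR Section 6

Let $q_*$ minimize $R$ over $\widehat{\mathcal Q}$, and write $\Delta_*:=\Delta q_*$ and $R_*:=R(q_*)$.

We use Bernstein's inequality in the following form. For a mean of $n$ i.i.d. copies of a bounded variable $X$ and $\zeta:=\sqrt{2L/n}$, with probability at least $1-2e^{-L}$,

$$|\widehat{\mathbb E}X-\mathbb EX|\le\zeta(\mathbb EX^2)^{1/2}+\zeta^2\|X\|_\infty.\tag{6}$$

For $X=h^2$, the right side is at most $\zeta\|h\|_\infty\|h\|+\zeta^2\|h\|_\infty^2$. Completing the square then gives

$$\big|(\widehat{\mathbb E}h^2)^{1/2}-\|h\|\big|\le2\zeta\|h\|_\infty.\tag{7}$$

### A.1 Proof of Lemma 6.2

Existence and uniqueness follow from $\langle k,Ak\rangle\ge(1-\beta)\|k\|^2$. Dividing $w$, $v$ and $\mathscr J$ by $W$, we may assume $W=1$.

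The space $V$ is closed under taking positive and negative parts. Testing with $v_-$ gives

$$0\le\mathscr J(v_-)=\langle v,Av_-\rangle\le-\|v_-\|^2+\gamma\langle v_-,\mathcal Pv_-\rangle\le-(1-\beta)\|v_-\|^2,$$

so $v\ge0$.

Let $\Pi$ be the orthogonal projection onto $V$. Put

$$w^\perp:=w-\Pi w,\quad s:=\|w^\perp\|,\quad t:=\|\Pi w\|=\sqrt{1-s^2},$$
$$\xi:=v-w,\quad k:=(\Pi\xi)_+\in V,\quad D:=\|k\|.$$

Since $v=\Pi w+\Pi\xi\ge0$, we have $\langle v,\xi\rangle=\langle v,\Pi\xi\rangle\le\langle v,k\rangle\le tD+D^2$. Hence

$$\|2v-w\|^2=1+4\langle v,\xi\rangle\le s^2+(t+2D)^2.$$

As $\|v\|\le(1+\|2v-w\|)/2$ and $\kappa^*\ge1$, it remains to show $D\le d_\beta(s)$.

By Eq. (3), $\langle\xi,Ak\rangle=0$, so $D^2=\langle\xi,k\rangle=\gamma\langle\xi,\mathcal Pk\rangle$. For every $b\ge0$, the nonnegativity of $w$ gives

$$\xi=\Pi\xi-w^\perp\le k-w^\perp+bw=k+b\Pi w-(1-b)w^\perp.$$

Pairing this with $\gamma\mathcal Pk\ge0$, whose norm is at most $\beta D$, yields

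$$D\le\beta\sqrt{(D+bt)^2+(1-b)^2s^2}.\tag{8}$$

Taking $b=0$ gives $D\le\beta s/\sqrt{1-\beta^2}$, which settles the case $s\le\beta$.

If $s\ge\beta$, the same bound gives $Dt\le\beta s\le s^2$, so $b=s^2-Dt$ is admissible. Then $D+bt=s^2(D+t)$ and $1-b=t(D+t)$. Eq. (8) becomes $D\le\beta s(D+t)$, that is, $D\le\beta st/(1-\beta s)$. □

*Remark.* Using only $b=0$ gives the model-free constant $\sqrt{(1+\beta)/(1-\beta)}$, with the maximum at $s^2=(1+\beta)/2>\beta^2$. This is strictly larger than $\kappa^*(\beta,1)$.

### A.2 Proof of Theorem 6.1

Let $\kappa=\kappa^*(\beta,1)$ and $\zeta=\sqrt{2\ln(2|\widehat{\mathcal Q}|/\delta)/m}$. With probability at least $1-\delta$, Eq. (6) holds for $X=g_+e_{q_{\rm mid}}$ in every possible duel involving $q_*$. We work on this event.

Suppose that $q$ beats $q_*$. Let $\omega=1$ if $q=q_{\rm hi}$ and $\omega=-1$ otherwise. Then $q_{\rm mid}=q_*+\omega g$, and

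$$E:=\omega\{\mathscr J(q)-J^\pi\}=2\mathscr J(g)+\omega\langle w,\Delta_*\rangle\ge-WR_*.$$

By Lemma 6.1, it suffices to prove $E\le\kappa W(R_*+4B\zeta)$. Write $h:=g_+$.

If $\|h\|\le B\zeta$, then $\mathscr J(g)\le\mathscr J(h)\le\langle w,h\rangle\le WB\zeta$, and we are done.

Otherwise, the deviation in Eq. (6) is at most $B\zeta\|h\|+B^2\zeta^2\le2B\zeta\|h\|$. Since $q$ wins, $\omega\widehat{\mathbb E}[he_{q_{\rm mid}}]\le0$, and therefore

$$\omega\langle h,\Delta_*\rangle+\langle h,Ag\rangle\le2B\zeta\|h\|.$$

Moreover, $\langle h,Ag\rangle\ge\langle h,Ah\rangle$, because $\langle h,g\rangle=\|h\|^2$ and $\mathcal Pg\le\mathcal Ph$.

Let $v$ be the weight of Lemma 6.2 for $V=\operatorname{span}\{h\}$. It is a nonnegative multiple of $h$, so

$$\mathscr J(g)\le\mathscr J(h)=\langle v,Ah\rangle\le-\omega\langle v,\Delta_*\rangle+2B\zeta\|v\|.$$

Consequently,

$$E\le\omega\langle w-2v,\Delta_*\rangle+4B\zeta\|v\|\le\kappa W(R_*+4B\zeta).\qquad\square$$

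### A.3 Proof of Theorem 6.2

Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $\beta$, and $\eta\le1/2$ is small in terms of $\beta$. Let $\zeta:=2\sqrt{L/m}=\eta^5\tau$. Every candidate has error at most $WB$, so we may assume $\tau\|\mathcal F\|_\infty\le1$. Then $\bar g,\bar f_{\rm lo},\bar f_{\rm hi}$ and all $\phi_c$ are bounded by $1/\tau$.

Choose $f_*\in\mathcal F_\eta$ and $c_*\in[0,1]$ with $\|c_*f_*-\bar w\|\le\sigma+2\eta$. For each possible opponent of $(q_*,f_*)$, apply Eq. (6) to the following variables:

- on the first half, $g^2$, $f_{\rm lo}^2$ and $f_{\rm hi}^2$;
- on the second half, conditionally on the first, each $\phi_c^2$, and each $\phi e_{q_*}$ and $\phi(\psi-\gamma\psi')$ with $\phi,\psi\in\{\bar g\}\cup\{\phi_c\}_c$.

There are at most $2K^2$ variables per opponent, so all these bounds hold with probability at least $1-\delta$. On this event, fix an opponent that wins, and call its candidate $q$.

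If $\|g\|\le2\tau B$, then $|\mathscr J(q)-\mathscr J(q_*)|=2|\langle w,Ag\rangle|\le8W\tau B$, so $q$ satisfies the desired bound. Assume from now on that $\|g\|>2\tau B$.

**Approximation.** By Eq. (7), the three normalized functions have norm at most $2$, so $\|\ell\|\le4$. Eq. (7) also gives $\|g\|_{(1)}\ge\tau B$, hence $\|\bar g\|_{(1)}=1$ and $\|\bar g\|\ge1/2$. Likewise, kept features have norm at least $\eta^2/2$, and discarded ones have norm at most $2\eta^2$.

On each cell, every $\bar h\in\{\bar g,\bar f_{\rm lo},\bar f_{\rm hi}\}$ is within $\eta\ell$ of a multiple of $\ell$, and $|\bar h|\le\ell$. Thus

$$\operatorname{dist}(\bar h,V)\le4\eta+2\eta^2\sqrt K\le19\eta.\tag{9}$$

By Eq. (7) and $\|c_*f_*\|\le3$, we have $c_*f_*=c\bar f_*$ with $0\le c\le4$. Hence $\operatorname{dist}(\bar w,V)\le\min\{1,\sigma+78\eta\}$.

The expression under the square root in Eq. (2) is continuous, at least $1$, and smooth on each of $[0,\beta]$ and $[\beta,1]$. So $\kappa^*(\beta,\cdot)$ is Lipschitz, and the weight $v$ of Lemma 6.2 satisfies

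$$\|2v-w\|\le W\{\kappa^*(\beta,\sigma)+O(\eta)\},\qquad\|v\|\lesssim W.\tag{10}$$

**Concentration.** If $\phi$ is $\bar g$ or a kept feature, then $\zeta\|\phi\|_\infty\le\eta^5\le\|\phi\|$. The deviation of each listed product $\phi Y$ is therefore at most $2\zeta\|Y\|_\infty\|\phi\|$. For $u=\sum_cu_c\phi_c\in V$, orthogonality gives

$$\sum_c|u_c|\|\phi_c\|\le\sqrt K\|u\|,\qquad\sum_c|u_c|\le2\eta^{-2}\sqrt K\|u\|.$$

Put $\widehat a(u,k):=\widehat{\mathbb E}_2[u(k-\gamma k')]$. Expanding in features, we obtain, for all $u,k\in V\cup\{\bar g\}$,

$$|\widehat a(u,k)-\langle u,Ak\rangle|\le8K\eta^3\|u\|\|k\|\lesssim\eta\|u\|\|k\|,\tag{11}$$

$$|\widehat{\mathbb E}_2[ue_{q_*}]-\langle u,\Delta_*\rangle|\le2\sqrt K\zeta B\|u\|\lesssim\tau B\|u\|.\tag{12}$$

For small $\eta$, it follows that $\widehat a(u,u)\ge(1-\beta)\|u\|^2/2$. Both systems in Eq. (5) are thus nonsingular.

**The Refitted Value.** Write $q_{\rm mid}+\theta\bar g=q_*+\theta_*\bar g$. Then Eq. (5) reads

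$$\widehat{\mathbb E}_2[\bar ge_{q_*}]+\theta_*\widehat a(\bar g,\bar g)=0,\qquad\widehat{\mathbb E}_2[ue_{q_*}]+\theta_*\widehat a(u,\bar g)+\widehat a(u,\widehat k)=0\quad(u\in V).$$

The first equation gives $|\theta_*|\lesssim R_*+\tau B$. The second, with $u=\widehat k$, then gives $\|\widehat k\|\lesssim R_*+\tau B$.

Now take $u=v$ and put $S:=W(\eta R_*+\tau B)$. By Eqs. (10)–(12),

$$\langle v,\Delta_*\rangle+\theta_*\langle v,A\bar g\rangle+\langle v,A\widehat k\rangle=O(S).$$

The third term equals $\mathscr J(\widehat k)$. For the second, with $\Pi$ the projection onto $V$, Eq. (9) gives

$$|\langle v,A\bar g\rangle-\mathscr J(\bar g)|=|\langle v-w,A(\bar g-\Pi\bar g)\rangle|\lesssim W\eta.$$

Therefore

$$\widetilde J=\mathscr J(q_*)+\theta_*\mathscr J(\bar g)+\mathscr J(\widehat k)=\mathscr J(q_*)-\langle v,\Delta_*\rangle+O(S).$$

Since $q$ wins, $\mathscr J(q)$ lies between $\mathscr J(q_*)$ and $2\widetilde J-\mathscr J(q_*)$. These endpoints differ from $J^\pi$ by $\langle w,\Delta_*\rangle$ and $\langle w-2v,\Delta_*\rangle+O(S)$, respectively. Eq. (10) and Lemma 6.1 finish the proof. □

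### A.4 Proof of Theorem 6.3

We construct two finite latent environments, indexed by $\omega\in\{\pm1\}$, and then make them indistinguishable.

#### A.4.1 Parameters

Let $C:=(\beta/\gamma)^2\ge1$. For $0<s<\sigma$, $s<y<\min\{1,1/\beta\}$ and $\iota\in(0,1)$, put

$$t:=\sqrt{1-s^2},\qquad p:=y^2,\qquad\rho:=\beta y\sqrt{1-\iota}<1,$$

$$a_1:=t-s\sqrt{\tfrac{1-p}p},\qquad a_0:=t+s\sqrt{\tfrac p{1-p}},\qquad d:=\frac{\rho(t-a_1)}{1-\rho},\qquad M:=t+2d.$$

Since $y>s$, we have $a_0>a_1>0$. If $j\sim\mathrm{Bernoulli}(p)$, then $a_j$ has mean $t$ and variance $s^2$.

As $\iota\to0$, $d$ tends to $\beta s\sqrt{1-y^2}/(1-\beta y)$. For $\beta<1$, this limit approaches $d_\beta(s)$ as $y\downarrow\max\{s,\beta\}$. For $\beta\ge1$, it diverges as $y\uparrow1/\beta$. We can therefore fix $s,y,\iota$ such that

$$\kappa_0:=\sqrt{s^2+M^2}>\kappa.$$

Below, $O(1)$ may depend on $\gamma,\beta,s,y,\iota$, but on nothing else.

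#### A.4.2 Latent Environments

**States and Data Distribution.** There are $T$ layers and two further states $\top_+,\top_-$, called hubs. Layer $k$ consists of the states $(k,1)$ and $(k,0)$, whose second coordinate is the *type*. Its $\mu$-mass is

$$\mu_k:=\mu_1\{p(1-\iota)/C\}^{k-1},$$

of which type $1$ has fraction $p$. Put $u_k:=\mu_k^{-1/2}$. Choose $\mu_1$ so small that $a_1u_1>1$ and $2T\sqrt{\mu_1}<1-\gamma$. The hubs share the remaining mass $\mu_\top\ge1/2$ equally.

**Dynamics.** The reward $r$ is $\pm1$ at $\top_\pm$ and $0$ elsewhere. Whenever a layer is entered, the type is drawn from $\mathrm{Bernoulli}(p)$.

- From $(k,1)$ with $k<T$, the chain enters layer $k+1$ with probability $1-\iota$, and otherwise exits to a hub.
- From every other layer state, it exits to a hub.
- From a hub, it enters layer $1$ with probability $\mu_1/\mu_\top$, and otherwise moves to a uniformly random hub.

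The exit probability at a layer state $x$ is split so that

$$\Pr(\top_+\mid x)-\Pr(\top_-\mid x)=\omega\chi(x).$$

The function $\chi$, specified below, satisfies $|\chi|\le\iota$ and has $\mu$-mean zero on each layer.

Under $\mu\mathcal P$, layer $1$ receives mass $\mu_1$ and layer $k\ge2$ receives $C\mu_k$. The remainder is at most $\mu_\top$ and is split equally between the hubs. Thus $\mu\mathcal P\le C\mu$.

**Initial Distribution.** Merging the hubs gives a Markov chain that depends on neither $\omega$ nor $\chi$. On this chain, let $w^\circ(k,j):=a_ju_k$, and let $w^\circ:=1$ at the hub. Put $w_1:=w^\circ-\gamma\mathcal P^*w^\circ$, where $\mathcal P^*$ is the $L^2(\mu)$-adjoint. Since $\gamma Cu_{k-1}=\rho u_k$,

$$w_1(1,j)=a_ju_1-\gamma,\qquad w_1(k,j)=(a_j-\rho a_1)u_k\quad(k\ge2).$$

At the hub, $w_1\ge1-\gamma-2T\sqrt{\mu_1}$. Hence $w_1>0$ everywhere.

Let $p_1:=w_1\mu/Z$, where $Z$ is the normalizing constant and the hubs receive equal mass. In either environment, $\widetilde w:=Zw$ equals $w^\circ$ on the layers. Its two hub values are nonnegative with average $1$. Each layer contributes $t^2+s^2=1$ to $\|\widetilde w\|^2$, so

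$$T\le\|\widetilde w\|^2\le T+2.$$

**Dual Model.** Let $f:=tu_k/\sqrt T$ on layer $k$ and $f:=0$ at the hubs. With $c:=\sqrt T/\|\widetilde w\|\le1$, we get $\|cf-\bar w\|^2\le s^2+2/T$. Thus $\mathcal F:=\{f\}$ satisfies $\mathscr E(\mathcal F)\le\sigma$ for large $T$.

**Candidates.** For an amplitude $\alpha>0$, let $g:=\alpha Mu_k/(1-\rho)$ on layer $k$ and $g:=0$ at the hubs. The candidates are $q_{\pm1}:=r\pm g$. Note that $Ag$ depends on neither $\omega$ nor $\chi$.

Let $\Pi$ take $\mu$-averages within layers, and define

$$\Delta:=\begin{cases}\Pi Ag-\alpha(w^\circ-\Pi w^\circ)&\text{on the layers},\\Ag&\text{at the hubs},\end{cases}\qquad\chi:=\frac{Ag-\Delta}\gamma.$$

Then $\chi$ has mean zero on each layer and is proportional to $\alpha$. Choose $\alpha$ so small that $|\chi|\le\iota$ and $|g|\le1$.

In environment $\omega$, the residual of the function $r$ is $-\gamma\mathcal Pr=-\gamma\omega\chi$. So the residual of $q_\omega$ is $\omega(Ag-\gamma\chi)=\omega\Delta$.

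#### A.4.3 Cost of Selecting the Wrong Candidate

On every layer $k<T$, we have $\Pi Ag=\alpha Mu_k$, because $\gamma p(1-\iota)u_{k+1}=\rho u_k$. Also, $(t-\rho a_1)/(1-\rho)=t+d$. We sum over the layers $1<k<T$ and absorb the two end layers and the hubs into $O(1)$:

$$\begin{aligned}\|\Delta\|^2&=\alpha^2\{T(M^2+s^2)+O(1)\},\\Z\mathscr J(g)=\langle w_1,g\rangle&=\alpha\{TM(t+d)+O(1)\},\\\langle\widetilde w,\Delta\rangle&=\alpha\{T(tM-s^2)+O(1)\}.\end{aligned}$$

Since $q_{-\omega}=q_\omega-2\omega g$, Eq. (3) gives, as $T\to\infty$,

$$\frac{|\mathscr J(q_{-\omega})-J^\pi|}W=\frac{|2\langle w_1,g\rangle-\langle\widetilde w,\Delta\rangle|}{\|\widetilde w\|}=\alpha\sqrt T\{\kappa_0^2+o(1)\}.$$

On the other hand, $\min_qR(q)\le\|\Delta\|=\alpha\sqrt T\{\kappa_0+o(1)\}$. As $\kappa_0>\kappa$, we can fix $T$ and $\epsilon_0>0$ such that, for both $\omega$, selecting $q_{-\omega}$ violates Eq. (1) with $\epsilon=\epsilon_0$. None of these choices depends on $m$.

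#### A.4.4 Hiding the Types

Replace layer $k$ by $\{k\}\times[0,1)$, and let $\vartheta_k\in(0,1)$ be the $p_1$-probability of type $1$ given layer $k$. Cut the layer into $n$ equal intervals. In each interval, mark an arc of relative length $\vartheta_k$, placed by an independent uniform cyclic shift. Latent state $(k,1)$ emits a uniform point of the marked set, and $(k,0)$ emits a uniform point of its complement.

For any fixed shifts, this defines an environment with the same $J^\pi$, $W$, $\mathscr E(\mathcal F)$, candidate values and residual norms as the latent one. It also satisfies $\mu\mathcal P\le C\mu$. The candidates and $f$ are constant on each layer, and the choice of $\vartheta_k$ makes the initial distribution uniform on each layer. Hence the selector's inputs, other than the data, depend on none of $\omega$, $n$ and the shifts.

Draw $\omega$ and the shifts uniformly at random. The data contain $2m$ states. Assign each an independent uniform index in $\{1,\dots,n\}$, which determines its interval if it lies in a layer. The event $G$ that all indices differ is independent of $\omega$ and the latent sample, and $\Pr(G)\ge1-2m^2/n$.

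On $G$, each emitted point uses a different shift. Its position within its interval is therefore uniform, independently of the other points and of the latent sample. So the data can depend on $\omega$ only through the layer and hub labels of the transitions, which also determine the rewards. The law of these labels is the same for both $\omega$, because $\chi$ has mean zero on each layer.

Given $G$, any selector thus returns $q_{-\omega}$ with probability $1/2$. For some $\omega$ and some fixed shifts, its failure probability is at least $(1-2m^2/n)/2$. This exceeds $\delta$ when $n$ is large. □
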